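\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label={\normalfont(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp Limits of Feature Reduction via Decomposition of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening for Sparse-Group Lasso (SGL) rests on a nonexpansive decomposition of a sum of convex sets. It identifies the inactive groups and features of a solution with margin $\gamma$ once the dual optimum is known to accuracy of order $\gamma$. We determine how much of this survives for other combinations of regularizers. For any sum of absolute values and $m$ Euclidean norms of linear maps, we construct a decomposition with H\"older exponent $2^{-\lfloor m/2\rfloor}$. Hence accuracy of order $\gamma^{2^{\lfloor m/2\rfloor}}$ always suffices. This doubly exponential accuracy is also necessary: when the fused Lasso penalty is added to SGL with $m$ groups, every rule that screens from a dual region needs it. For overlapping groups, we characterize the families that admit a Lipschitz decomposition, and we find the best H\"older exponent for every sum of two group Lasso penalties. For the rows and columns of an $n\times n$ matrix, it is exactly $2^{1-n}$.
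\end{abstract}

\section{Introduction}

Many sparse models combine several penalties. Sparse-Group Lasso (SGL) \cite{Simon} adds an $\ell_1$ norm to a group Lasso penalty. Fused SGL \cite{Beer} also penalizes the differences of neighboring coefficients, and other models let the groups overlap \cite{Jenatton}. Safe screening \cite{ElGhaoui} reduces the size of such problems. It locates the dual optimum in a small region and deduces that certain terms of the penalty vanish at the solution.

With several penalties, the dual constraint involves a sum of convex sets. Wang and Ye \cite{WangYe} observed that for SGL a projection and a shrinkage split every point of this sum into its summands. They built the two-layer rule TLFre on this decomposition, and they proposed the approach as a framework for other models with multiple regularizers. Rules have since been developed for tree Lasso \cite{WangYeTree}, fused Lasso \cite{WangFanYe} and overlapping groups \cite{LeeXing,Bai}, and the regions for SGL have been improved by means of the duality gap \cite{Ndiaye16}. For block-separable regularizers, Ndiaye et al.\ \cite{Ndiaye20} showed that all inactive blocks are found once the radius of the region falls below a multiple of the margin.

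However, these works do not determine how stable a decomposition can be, or how small the region must be, when the penalties cross each other. We answer both questions, and our lower bounds need no complexity assumption.
\begin{enumerate}
\item Every sum of absolute values and $m$ Euclidean norms has a decomposition with H\"older exponent $2^{-\lfloor m/2\rfloor}$ (Theorem \ref{thm:holder}). The exponent is optimal for every $m$.
\item A radius of order $\gamma^{2^{\lfloor m/2\rfloor}}$ suffices to screen a solution with margin $\gamma$, and fused SGL with $m$ groups requires it (Theorem \ref{thm:radius}). Removing either the fused penalty or the group penalty restores the order $\gamma$.
\item A simple combinatorial condition tells which overlapping groups admit a Lipschitz decomposition. When it fails, no exponent above $1/2$ is possible (Theorem \ref{thm:lipschitz}).
\item For any sum of two group Lasso penalties, the best exponent is given exactly by the longest path in their overlap graph (Theorem \ref{thm:two}).
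\end{enumerate}

In convex analysis, decomposing a sum of sets is an instance of the splitting problem for selections. Balashov and Repov\v{s} \cite{BR} give a uniformly continuous solution for two summands, one of which is uniformly convex. Our summands lie in proper subspaces, so their result does not apply. We borrow two ideas. Our decomposition equalizes loads in the manner of Fujishige's lexicographically optimal base \cite{Fujishige}. Our examples use repeated squaring, the classical source of small exponents in error bounds \cite{WangPang,Sturm}. An error bound concerns the set of all splittings of a point, whereas we must defeat every way of choosing one. This takes two opposed chains of squarings, which explains the $m/2$.

Section \ref{sec:basics} defines the quantities that we study. Section \ref{sec:balanced} constructs the decomposition, and Section \ref{sec:radius} determines the screening radius. Section \ref{sec:groups} treats overlapping groups.

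\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathcal{B}$, $\mathcal{B}_\infty$ for the unit $\ell_2$ and $\ell_\infty$ balls. The $i$th entry of $\beta$ is $[\beta]_i$, and $\mathrm{sgn}(0)=0$. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the regularizer, and $A\asymp B$ means $A\lesssim B\lesssim A$.

\section{Basics and Motivation}\label{sec:basics}

Let $\bL_k$, $k\in\cK$, be finitely many nonzero matrices with $p$ columns and trivial common kernel. We consider
\begin{align}\label{eq:problem}
\min_{\beta\in\mathbb{R}^p}\ \tfrac12\|\by-\bX\beta\|^2+\lambda\Omega(\beta),\qquad \Omega(\beta)=\sum_{k\in\cK}\|\bL_k\beta\|.
\end{align}
The term $k$ is \emph{flat} if $\bL_k$ has one row, and \emph{curved} otherwise. Let $m$ be the number of curved terms. The term $k$ is \emph{inactive} at $\beta$ if $\bL_k\beta=0$. The norm $\Omega$ is the support function of $\cD=\sum_k\bL_k^T\mathcal{B}$, and a primal-dual pair $(\beta^*,\theta^*)$ is optimal if and only if
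\begin{align}\label{eq:kkt}
\lambda\theta^*=\by-\bX\beta^*,\qquad \bX^T\theta^*\in\partial\Omega(\beta^*)=\{\xi\in\cD:\langle\xi,\beta^*\rangle=\Omega(\beta^*)\}.
\end{align}

A \emph{splitting} of $\xi$ is a tuple $\bu=(\bu_k)$ whose \emph{pieces} $\bL_k^T\bu_k$ add up to $\xi$. It is \emph{feasible} if $\|\bu_k\|\le1$ for all $k$. A \emph{decomposition} of $\cD$ assigns a feasible splitting $\bu(\xi)$ to each $\xi\in\cD$. For $\kappa\in(0,1]$, it is \emph{$\kappa$-H\"older} if $\max_k\|\bu_k(\xi)-\bu_k(\xi')\|\lesssim\|\xi-\xi'\|^\kappa$.

If $\bu$ splits $\xi$ and $\max_k\|\bu_k\|\le\rho$, the Cauchy--Schwarz inequality gives $\langle\xi,\beta\rangle\le\rho\,\Omega(\beta)$, and
\begin{align}\label{eq:align}
\langle\xi,\beta\rangle=\rho\,\Omega(\beta)\iff \bu_k=\rho\frac{\bL_k\beta}{\|\bL_k\beta\|}\ \text{ whenever }\bL_k\beta\ne0.
\end{align}
Thus a feasible splitting of $\bX^T\theta^*$ with $\|\bu_k\|<1$ proves that the term $k$ is inactive.

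\begin{definition}
An optimal pair has \emph{margin} $\gamma\in(0,1]$ if $\bX^T\theta^*$ has a feasible splitting with $\|\bu_k\|\le1-\gamma$ for all inactive $k$. A region $\Theta$ \emph{screens} the term $k$ if
\[
\theta\in\Theta\ \text{ and }\ \bX^T\theta\in\partial\Omega(\beta)\quad\Longrightarrow\quad\bL_k\beta=0.
\]
The \emph{screening radius} $R_\Omega(\gamma)$ is the supremum of all $r$ with the following property: whenever $\|\bX\|_2\le1$ and an optimal pair has margin $\gamma$, the ball $\theta^*+r\mathcal{B}$ screens all inactive terms.
\end{definition}

The margin measures strict complementarity. It says that $\bX^T\theta^*$ stays in $\partial\Omega(\beta^*)$ when this set is shrunk by the factor $1-\gamma$ about its center. If $\Theta$ does not screen $k$, then $k$ is active for some response $\bX\beta+\lambda\theta$ whose dual optimum lies in $\Theta$. So an upper bound on $R_\Omega$ applies to every safe rule that uses the response only through a dual region, whatever its running time. The rules in \cite{WangYe,Ndiaye16,Ndiaye20} are of this kind.

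For SGL we have $\Omega(\beta)=\sum_gw_g\|\beta_g\|+\|\beta\|_1$ with disjoint groups. The decomposition in \cite{WangYe} is $\xi_g=\mathbf{P}_{\mathcal{B}_\infty}(\xi_g)+\mathcal{S}_1(\xi_g)$, where $\mathbf{P}$ is the projection and $\mathcal{S}_1$ is the shrinkage operator. At margin $\gamma$, an inactive group has $\|\mathcal{S}_1(\xi_g)\|\le(1-\gamma)w_g$, and an inactive feature of an active group has $|[\xi]_i|\le1-\gamma$. Both maps are nonexpansive, so $R_\Omega(\gamma)\ge\gamma\min(1,\min_gw_g)$. We ask what replaces this linear law in general.

\section{The Balanced Decomposition}\label{sec:balanced}

We define the decomposition in Section \ref{ssec:def} and prove its H\"older continuity in Section \ref{ssec:holder}.

\subsection{Balanced Splittings}\label{ssec:def}

For a nonempty $\cT\subseteq\cK$, let
\[
\xi_\cT(\bu)=\sum_{k\in\cT}\bL_k^T\bu_k,\qquad \rho_\cT(\bu)=\max_{k\in\cT}\|\bu_k\|,\qquad \Omega_\cT(\beta)=\sum_{k\in\cT}\|\bL_k\beta\|.
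\]
Let $V_\cT$ be the span of the rows of the $\bL_k$, $k\in\cT$. We fix $C_0$ such that
\begin{align}\label{eq:C0}
\|\beta\|\le C_0\max_{k\in\cT}\|\bL_k\beta\|\quad\text{for all }\cT\text{ and all }\beta\in V_\cT.
\end{align}

\begin{definition}
A \emph{certificate} for $\bu$ on $\cT$ is a nonzero $\beta\in V_\cT$ such that $\bu_k=\rho_\cT(\bu)\bL_k\beta/\|\bL_k\beta\|$ for all $k\in\cT$ with $\bL_k\beta\neq0$. The tuple $\bu$ is \emph{balanced} if it has a certificate on every nonempty $\cT$.
\end{definition}

Any $\beta$ with $\Omega_\cT(\beta)>0$ that satisfies these equations becomes a certificate after projection onto $V_\cT$. Restrictions and positive multiples of balanced tuples are balanced. Informally, no subfamily of a balanced tuple can lower its largest norm by redistributing its own sum.

\begin{theorem}\label{thm:holder}
Every $\xi\in\cD$ has exactly one balanced splitting, and this splitting is feasible. The resulting \emph{balanced decomposition} is $2^{-\lfloor m/2\rfloor}$-H\"older.
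\end{theorem}

\subsection{H\"older Continuity via Certificates}\label{ssec:holder}

The proof of Theorem \ref{thm:holder} relies on the next lemma. Its second part lets us remove either one term at no cost, or two curved terms at the cost of one square root.

\begin{lemma}\label{lem:peel}
Let $\bu$ be balanced and $\bu'$ be any tuple. Put $\zeta=\xi_\cT(\bu-\bu')$, $\delta=\|\zeta\|$ and $D_k=\|\bu_k-\bu_k'\|$.
\begin{enumerate}
\item We have $\rho_\cT(\bu)\le\rho_\cT(\bu')+C_0\delta$.
\item Suppose that $\bu'$ is also balanced and $\rho_\cT(\bu)=\rho_\cT(\bu')=1$. Then some $k\in\cT$ has $D_k\le C_0\delta$, or two distinct curved terms $k\in\cT$ have $D_k^2\le2C_0\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be a certificate for $\bu$ on $\cT$.

(i) We have $\rho_\cT(\bu)\Omega_\cT(\beta)=\langle\xi_\cT(\bu),\beta\rangle\le\rho_\cT(\bu')\Omega_\cT(\beta)+\delta\|\beta\|$. Now apply (\ref{eq:C0}).

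(ii) Let $\beta'$ be a certificate for $\bu'$, and put $t_k=\|\bL_k\beta\|$ and $t_k'=\|\bL_k\beta'\|$. Let $E_k=D_k$ for a flat term and $E_k=D_k^2/2$ for a curved term. Since $D_k\le2$, we always have $E_k\ge D_k^2/2$. If $t_k>0$, then $\bL_k\beta=t_k\bu_k$ and $\|\bu_k\|=1\ge\|\bu_k'\|$, which gives $\langle\bu_k-\bu_k',\bu_k\rangle\ge E_k$. Summing over $k$, and arguing in the same way for $\beta'$, we get
\begin{align}\label{eq:mono}
\sum_{k\in\cT}t_kE_k\le\langle\zeta,\beta\rangle,\qquad \sum_{k\in\cT}t_k'E_k\le-\langle\zeta,\beta'\rangle.
\end{align}
It suffices to find one term with $D_k\le C_0\delta$ or two terms with $E_k\le C_0\delta$. Scale the certificates so that $\max_{\cT}t_k=\max_{\cT}t_k'=1$. By (\ref{eq:C0}) and (\ref{eq:mono}), every term with $t_k=1$ or $t_k'=1$ has $E_k\le C_0\delta$. We may therefore assume that there is only one such term $g$, so that $t_g=t_g'=1$.

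Let $\tau$ be the maximum of $t_k+t_k'$ over $\cT\setminus\{g\}$, attained at $h$. If $\cT=\{g\}$, put $\tau=0$. We have $\|\bL_g(\beta-\beta')\|=D_g$, and $\|\bL_k(\beta-\beta')\|\le\tau$ for the other $k\in\cT$. Adding the inequalities in (\ref{eq:mono}) yields
\[
D_g^2+\tau E_h\le\langle\zeta,\beta-\beta'\rangle\le C_0\delta\max(D_g,\tau).
\]
If $\tau\le D_g$, then $D_g\le C_0\delta$. Otherwise $E_h\le C_0\delta$, and $g,h$ are the two terms that we need.
\end{proof}

We will use the following normalization twice.

\begin{remark}\label{rem:normalize}
Let $\bu,\bu'$ be balanced and feasible on $\cT$, with $\rho=\rho_\cT(\bu)\ge\rho'=\rho_\cT(\bu')$. To prove
\begin{align}\label{eq:H}
\rho_\cT(\bu-\bu')\lesssim\|\xi_\cT(\bu-\bu')\|^\kappa,
\end{align}
it suffices to prove it for $\bar\bu=\bu/\rho$ and $\bar\bu'=\bu'/\rho'$. Indeed, $\delta\lesssim1$, and Lemma \ref{lem:peel}(i) gives $\rho-\rho'\le C_0\delta$. This settles the case $\rho'=0$. Otherwise $\rho(\bar\bu-\bar\bu')=\bu-\bu'-(\rho-\rho')\bar\bu'$. Hence $\bar\delta=\|\xi_\cT(\bar\bu-\bar\bu')\|$ satisfies $\rho\bar\delta\lesssim\delta$, and $\rho_\cT(\bu-\bu')\lesssim\rho\bar\delta^\kappa+\delta\le(\rho\bar\delta)^\kappa+\delta\lesssim\delta^\kappa$.
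\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We show by induction on $|\cT|$ that every $\xi\in V_\cT$ has a balanced splitting over $\cT$. Let $\beta$ maximize $\langle\xi,\beta\rangle$ subject to $\beta\in V_\cT$ and $\Omega_\cT(\beta)=1$, and let $\rho$ be the maximum. By duality, $\xi$ has a splitting $\bv$ with $\rho_\cT(\bv)\le\rho$. By (\ref{eq:align}), $\bv_k=\rho\bL_k\beta/\|\bL_k\beta\|$ on the nonempty set $\mathcal{A}=\{k\in\cT:\bL_k\beta\ne0\}$. Replace the other entries of $\bv$ by a balanced splitting of their sum. Their norms remain at most $\rho$ by Lemma \ref{lem:peel}(i). Then $\beta$ gives a certificate on each subfamily that meets $\mathcal{A}$, and the other subfamilies have certificates by induction. If $\xi\in\cD$, Lemma \ref{lem:peel}(i) also shows that a balanced splitting is feasible.

Next, let $\cT$ contain $m_\cT$ curved terms. We prove (\ref{eq:H}) with $\kappa=2^{-\lfloor m_\cT/2\rfloor}$ for all balanced feasible tuples, again by induction on $|\cT|$. By Remark \ref{rem:normalize}, we may apply Lemma \ref{lem:peel}(ii). In the first case, we remove a term with $D_k\lesssim\delta$. The sums of the remaining terms differ by $O(\delta)$, and the induction hypothesis applies. In the second case, we remove two curved terms with $D_k\lesssim\sqrt\delta$. The remaining sums differ by $O(\sqrt\delta)$, and the induction hypothesis holds with exponent $2\kappa$. This proves (\ref{eq:H}). The case $\delta=0$ gives uniqueness.
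\end{proof}

\section{The Screening Radius}\label{sec:radius}

Partition $\{1,\dots,p\}$ into $m\ge2$ intervals, each of length at least two. For arbitrary positive weights $w_g$ and $\nu$, the fused SGL penalty is
\begin{align}\label{eq:fsgl}
\Omega(\beta)=\sum_{g=1}^mw_g\|\beta_g\|+\|\beta\|_1+\nu\sum_{i=1}^{p-1}\big|[\beta]_i-[\beta]_{i+1}\big|.
\end{align}
It has $m$ curved terms. Screening one of its fused terms lets us merge two features.

\begin{theorem}\label{thm:radius}
Let $d=\lfloor m/2\rfloor$.
\begin{enumerate}
\item Every regularizer in (\ref{eq:problem}) satisfies $R_\Omega(\gamma)\gtrsim\gamma^{2^d}$.
\item For the penalty (\ref{eq:fsgl}), let $w=\min_gw_g$ and $0<\gamma\le\min\{1/3,w/(6\nu)\}$. Then
\[
R_\Omega(\gamma)\le\sqrt2\,w\left(\frac{3\nu\gamma}{w}\right)^{2^d},
\]
and an example with $\bX=\mathbf{I}$ shows this.
\end{enumerate}
\end{theorem}

For instance, take $40$ features in $20$ pairs, with $w_g=\sqrt2$, $\nu=1$ and $\gamma=0.1$. The screening radius is at least $0.1$ without the fused penalty, and it is below $10^{-689}$ with it.

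\subsection{A Sufficient Radius for All Regularizers}

\begin{proof}[Proof of Theorem \ref{thm:radius}(i)]
Let $\bu(\cdot)$ be the balanced decomposition. Let $\xi^*=\bX^T\theta^*$, and let $\bv$ be a splitting that exhibits the margin. By (\ref{eq:align}), $\bu(\xi^*)$ and $\bv$ agree on the active terms. They therefore have the same sum over the inactive terms, and Lemma \ref{lem:peel}(i) gives $\|\bu_k(\xi^*)\|\le1-\gamma$ for every inactive $k$.

Suppose that $\|\theta-\theta^*\|\le r$ and $\bX^T\theta\in\partial\Omega(\beta)$. By Theorem \ref{thm:holder}, $\|\bu_k(\bX^T\theta)\|\le1-\gamma+Cr^{2^{-d}}$ for these $k$. This is less than $1$ when $r<(\gamma/C)^{2^d}$, and then $\bL_k\beta=0$ by (\ref{eq:align}).
\end{proof}

\subsection{The Matching Example for Fused SGL}

We first describe a chain of groups in which each group squares a perturbation.

\begin{lemma}\label{lem:arm}
Let $\omega_1,\dots,\omega_d\ge w$, $0<s\le w/2$ and $b>0$. Put $s_0=s$, $b_0=b$, and
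\[
s_j=\omega_j-\sqrt{\omega_j^2-s_{j-1}^2},\qquad b_j=b_{j-1}\frac{\omega_j-s_j}{s_{j-1}},\qquad j=1,\dots,d.
\]
Then $0<s_j\le w(s/w)^{2^j}\le s$, $b_j>b_{j-1}$, and
\begin{align}\label{eq:arm}
\omega_j\frac{(b_{j-1},b_j)}{\|(b_{j-1},b_j)\|}=(s_{j-1},\,\omega_j-s_j).
\end{align}
\end{lemma}

\begin{proof}
We have $0<s_j\le s_{j-1}^2/\omega_j\le s_{j-1}^2/w$, which gives the first claim by induction. The second follows from $\omega_j-s_j\ge3w/4>s_{j-1}$. The two sides of (\ref{eq:arm}) are positively proportional and have norm $\omega_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}(ii)]
Divide the first $2d$ groups into a left and a right half. In each half, number the groups $1,\dots,d$ starting from the middle, and call their weights $\omega_1,\dots,\omega_d$. The \emph{inner} and \emph{outer} features of a group are its endpoints nearer to and farther from the middle. A \emph{link} is a fused term that joins two of these $2d$ groups. The \emph{central link} $\nu([\beta]_c-[\beta]_{c+1})$ joins the halves.

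Given $(s,b)$ for one half, apply Lemma \ref{lem:arm}. Give group $j$ the coefficient $b_{j-1}$ on its inner feature, $b_j$ on its outer feature, and $0$ elsewhere. All links inside the half are then inactive. Give group $j$ the piece prescribed by (\ref{eq:align}) with $\rho=1$, which is (\ref{eq:arm}). Give the link between groups $j$ and $j+1$ the value $\pm s_j/\nu$, with the sign that adds $s_j$ to the outer feature of group $j$ and $-s_j$ to the inner feature of group $j+1$. The sum of these pieces equals $s$ on the inner feature of group $1$ and $\omega_d-s_d$ on the outer feature of group $d$. Its other entries do not depend on $(s,b)$.

We define $(\beta,\bu)$ and $(\beta',\bu')$ by the following choices:
\[
\begin{array}{c|ccc}
 & \text{left }(s,b) & \text{right }(s,b) & \text{value on the central link}\\\hline
(\beta,\bu) & (2\nu\gamma,\,1) & (2\nu\gamma,\,1) & 1-\gamma\\
(\beta',\bu') & (\nu\gamma,\,2) & (3\nu\gamma,\,1) & 1
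\end{array}
\]
If $m$ is odd, let both $\beta$ and $\beta'$ equal one constant on the last group, larger than all their other entries, and give that group the piece prescribed by (\ref{eq:align}). Each remaining term is flat and has the same sign at $\beta$ and at $\beta'$. We take this sign as its value in both $\bu$ and $\bu'$.

Let $\xi$ and $\xi'$ be the two sums. The noncentral links have values of size at most $2\gamma\le1-\gamma$ in $\bu$ and at most $3\gamma\le1$ in $\bu'$. Hence both splittings are feasible, and (\ref{eq:align}) gives $\xi\in\partial\Omega(\beta)$ and $\xi'\in\partial\Omega(\beta')$. For $\bX=\mathbf{I}$ and $\by=\beta+\lambda\xi$, the pair $(\beta,\xi)$ is optimal and has margin $\gamma$. The central link is inactive at $\beta$ and active at $\beta'$, so no region that contains $\xi'$ screens it.

It remains to compare $\xi$ and $\xi'$. On the features $c$ and $c+1$, the change of the central link cancels the change of $s$. So $\xi$ and $\xi'$ differ only on the outer features of the two groups numbered $d$. By Lemma \ref{lem:arm}, each of these differences is at most $w(3\nu\gamma/w)^{2^d}$.
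\end{proof}

\begin{remark}
The example uses fused terms that cross group boundaries, and its coefficients range over many scales. Some disparity of scales is unavoidable. If $k$ is inactive at a pair with margin $\gamma$ and $\xi'\in\partial\Omega(\beta')$, then $\gamma\|\bL_k\beta'\|\le\langle\xi'-\xi^*,\beta'\rangle\le\|\xi'-\xi^*\|\|\beta'\|$. Thus the missed jump is small relative to $\|\beta'\|$, although a safe rule may not miss it.
\end{remark}

\section{Extension to Overlapping Groups}\label{sec:groups}

We now study the decomposition itself for $\Omega(\beta)=\sum_{g\in\cG}w_g\|\beta_g\|$, where the groups cover $\{1,\dots,p\}$ and the weights are positive. Singleton groups represent an $\ell_1$ penalty. Section \ref{ssec:optimal} shows that the balanced decomposition has the best exponent for every $\cG$. Sections \ref{ssec:lip} and \ref{ssec:two} compute this exponent in two settings, and Section \ref{ssec:approx} relaxes feasibility.

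\subsection{Optimality of the Balanced Decomposition}\label{ssec:optimal}

We regard $\beta_g$ as a vector in $\mathbb{R}^p$ supported on $g$. For $\beta$ with positive entries, let $\ba_g(\beta)=w_g\beta_g/\|\beta_g\|$ and $\xi(\beta)=\sum_g\ba_g(\beta)$.

\begin{proposition}\label{prop:reduce}
For $\kappa\in(0,1]$, the following are equivalent:
\begin{enumerate}
\item some decomposition of $\cD$ is $\kappa$-H\"older;
\item $\max_g\|\ba_g(\beta)-\ba_g(\beta')\|\lesssim\|\xi(\beta)-\xi(\beta')\|^\kappa$ for all positive $\beta,\beta'$;
\item the balanced decomposition is $\kappa$-H\"older.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{eq:align}), the $\ba_g(\beta)$ are the pieces of the only feasible splitting of $\xi(\beta)$. Hence (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Assume (ii).

Let $\bu$ be balanced and feasible. Take a certificate $\beta^1$ on $\cG$, then a certificate $\beta^2$ on the groups that miss the support of $\beta^1$, and so on until no group is left. The supports $U_1,\dots,U_J$ are disjoint. If $j=j(g)$ is the first index such that $g$ meets $U_j$, the piece of $g$ is
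\begin{align}\label{eq:layers}
\rho_jw_g\beta_g^j/\|\beta_g^j\|,\qquad\text{where }1\ge\rho_1\ge\dots\ge\rho_J\ge0.
\end{align}
Conversely, every tuple of this form is balanced: on $\cT$, use $\beta^j$ with $j=\min_{g\in\cT}j(g)$.

Call $(\mathrm{sgn}\,\beta^1,\dots,\mathrm{sgn}\,\beta^J)$ a \emph{type} of the sum $\xi$. There are finitely many types. By the Tarski--Seidenberg theorem, the points of a given type form a semialgebraic set, which meets every line in a bounded number of intervals. So each segment in $\cD$ can be cut into a bounded number of open segments, on each of which the points share a type. The balanced decomposition is continuous by Theorem \ref{thm:holder}. It is therefore enough to compare two points $\xi,\xi'$ of the same type. After changing the signs of some coordinates, we may assume that the certificates are nonnegative.

Fix $j$ and let $\cT=\{g:j(g)=j\}$. By (\ref{eq:layers}), $\xi_\cT(\bu)$ is the restriction of $\xi$ to $U_j$. So it suffices to prove (\ref{eq:H}) on $\cT$, and by Remark \ref{rem:normalize} we may take $\rho_j=\rho_j'=1$. Extend the two $j$th certificates by $1/\eta$ on $U_1\cup\dots\cup U_{j-1}$ and by $\eta$ on all other features outside $U_j$. Apply (ii) to these vectors and let $\eta\to0$. The pieces of the groups in $\cT$ tend to those in (\ref{eq:layers}), and the two pieces of any other group have a common limit. This gives (\ref{eq:H}).
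\end{proof}

The next lemma supplies the examples for the two theorems that follow.

\begin{lemma}\label{lem:chain}
Let $d\ge1$, and let $i_{-d},\dots,i_d$ be distinct features in a set $W$. Suppose that each group contained in $W$ meets these features in at most one element or in a consecutive pair, and that every consecutive pair occurs. Then no decomposition is $\kappa$-H\"older with $\kappa>2^{-d}$.
\end{lemma}

\begin{proof}
On each side of $i_0$, let $\omega_j$ be the total weight of the groups in $W$ that contain $i_{\pm(j-1)}$ and $i_{\pm j}$. Apply Lemma \ref{lem:arm} with $b=1$, and give $i_{\pm j}$ the coefficient $b_j$ of its side. Use $s=2\varepsilon$ on both sides for $\beta$. For $\beta'$, use $s=\varepsilon$ on one side and $s=3\varepsilon$ on the other. Give the other features of $W$ the coefficient $\eta$ and those outside $W$ the coefficient $1/\eta$, and let $\eta\to0$.

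The two pieces of a group have a common limit unless the group lies in $W$ and contains a consecutive pair. By (\ref{eq:arm}), the pieces of these groups add up to $4\varepsilon$ at $i_0$, to $\omega_j$ at $i_{\pm j}$ for $0<j<d$, and to $\omega_d-s_d$ at $i_{\pm d}$. Hence the two sums differ by $O(\varepsilon^{2^d})$, while some piece changes by at least $\varepsilon/|\cG|$ at $i_0$. As $\varepsilon\to0$, Proposition \ref{prop:reduce}(ii) fails for $\kappa>2^{-d}$.
\end{proof}

\subsection{The Families with a Lipschitz Decomposition}\label{ssec:lip}

Call $\cG$ \emph{bridged} if, whenever two groups $g$ and $h$ intersect, any two features of $g\cup h$ lie in a common group contained in $g\cup h$. SGL and tree Lasso are bridged. So are the family of all intervals and the family of all pairs, which are not trees.

\begin{theorem}\label{thm:lipschitz}
If $\cG$ is bridged, the balanced decomposition is Lipschitz. Otherwise, no decomposition is $\kappa$-H\"older with $\kappa>1/2$.
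\end{theorem}

\begin{proof}
Suppose that the condition fails for $g,h$ and two features. One of them, $i_{-1}$, lies in $g\setminus h$, and the other, $i_1$, lies in $h\setminus g$. Apply Lemma \ref{lem:chain} with $d=1$, $W=g\cup h$ and any $i_0\in g\cap h$.

Now let $\cG$ be bridged. For positive $\beta,\beta'$, put $\bu_g=\beta_g/\|\beta_g\|$ and $\bu_g'=\beta_g'/\|\beta_g'\|$. By Proposition \ref{prop:reduce}, it suffices to prove (\ref{eq:H}) with $\kappa=1$ for these tuples. We do so for every bridged subfamily $\cT$, by induction on $|\cT|$, in the notation of Lemma \ref{lem:peel}. Lying in a common group of $\cT$ is an equivalence relation on the features covered by $\cT$. Different classes do not interact. So we may assume that there is one class $W$, and we restrict $\beta,\beta'$ to $W$. We may also assume that $\delta$ is small.

Scale $\beta$ and $\beta'$ so that their largest entries equal $1$, attained at $z$ and $z'$. Some $h\in\cT$ contains $z$ and $z'$, and (\ref{eq:mono}) gives $D_h^2\lesssim\delta$. Therefore $[\beta']_z\ge[\bu_h']_z\ge p^{-1/2}-D_h\gtrsim1$. We rescale $\beta'$ so that $[\beta']_z=1$, and its entries remain bounded.

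The groups of $\cT$ that contain $z$ cover $W$. For each of them, $\beta_g=\bu_g/[\bu_g]_z$ and $\beta_g'=\bu_g'/[\bu_g']_z$, with denominators $\gtrsim1$. If $D$ is the largest $D_g$ among these groups, it follows that $\|\beta-\beta'\|\lesssim D$. Adding the inequalities in (\ref{eq:mono}) gives $D^2\lesssim\delta D$, so $D\lesssim\delta$. The groups that avoid $z$ form a bridged family whose sums differ by $O(\delta)$, and the induction hypothesis completes the proof.
\end{proof}

\subsection{The Exact Exponent for Two Group Lasso Penalties}\label{ssec:two}

Suppose that each feature lies in at most two nonsingleton groups. This covers any sum of two group Lasso penalties and an $\ell_1$ penalty. The \emph{overlap graph} $H$ is a multigraph with one vertex for each nonsingleton group. A feature in two such groups is an edge between them. A feature in exactly one is an edge from that group to a new leaf. Let $\ell$ be the largest number of interior vertices of a simple path in $H$, with $\ell=0$ if $H$ is empty.

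\begin{theorem}\label{thm:two}
Under this assumption, $\cD$ has a $\kappa$-H\"older decomposition if and only if $\kappa\le2^{-\lfloor\ell/2\rfloor}$.
\end{theorem}

For SGL, $H$ is a disjoint union of stars and the exponent is $1$. For the groups $\{i,i+1\}$, $i=1,\dots,m$, we have $\ell=m$, so Theorem \ref{thm:holder} is sharp for every $m$. For the rows and columns of an $n_1\times n_2$ matrix with $n_1,n_2\ge2$, the graph is complete bipartite and the exponent is $2^{1-\min(n_1,n_2)}$.

\begin{proof}
Let $d=\lfloor\ell/2\rfloor$. If $d\ge1$, apply Lemma \ref{lem:chain} with $W=\{1,\dots,p\}$ to the edges of a path with $2d$ interior vertices. This proves necessity.

For sufficiency, note that $H$ has no simple path with $2d+4$ vertices. Suppose that Proposition \ref{prop:reduce}(ii) fails for $\kappa=2^{-d}$. For $i\in g$, write
\[
b_i=[\beta]_i,\qquad t_g=w_g\|\beta_g\|,\qquad a_{gi}=[\ba_g(\beta)]_i\asymp b_i/t_g,\qquad \Delta_{gi}=a_{gi}-a_{gi}',
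\]
where primes refer to $\beta'$. Let $x=\max_{g,i}|\Delta_{gi}|\lesssim1$ and $\delta=\|\xi(\beta)-\xi(\beta')\|$. There is a sequence of pairs $(\beta,\beta')$ along which $0<\delta\ll x^{2^d}$. In this proof, $A\ll B$ means that $A/B\to0$ along the sequence, and $A\lesssim B$ means that $A/B$ is bounded. Passing to a subsequence, we assume that all signs and maximizers below are constant and that all ratios we compare converge in $[0,\infty]$. Singleton groups have $\Delta_{gi}=0$ and are ignored.

\textbf{Step 1: an acyclic orientation.} Put $\pi_i=b_i/b_i'$ and $\pi_g=t_g/t_g'$. For features or groups $v,v'$, let $\sigma(v,v')=1-\exp(-|\log(\pi_v/\pi_{v'})|)$. This function satisfies the triangle inequality. Since $a_{gi}/a_{gi}'=\pi_i/\pi_g$, we have
\begin{align}\label{eq:potential}
\mathrm{sgn}\,\Delta_{gi}=\mathrm{sgn}(\pi_i-\pi_g),\qquad |\Delta_{gi}|=\max(a_{gi},a_{gi}')\,\sigma(g,i).
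\end{align}
Call a feature $i$ \emph{heavy} if $|\Delta_{gi}|\gg\delta$ for some $g$. Because $|\sum_g\Delta_{gi}|\le\delta$, a heavy feature lies in two groups, and its two values of $\Delta$ have opposite signs and comparable sizes. Direct it from the group with $\Delta>0$ to the group with $\Delta<0$. By (\ref{eq:potential}), $\pi_{\rm tail}<\pi_i<\pi_{\rm head}$. Hence every directed walk is a simple path.

\textbf{Step 2: a long directed path.} Let $i_0$ be a feature at which $x$ is attained. It is heavy. Put $x_0=x$, and scale $\beta,\beta'$ so that $b_{i_0}=b_{i_0}'=1$. Given a heavy feature $i_{k-1}$, let $g_k$ be its head, and let $i_k$ maximize $(a_{g_ki})^2-(a_{g_ki}')^2$ over $i\in g_k$. These differences add up to zero, and the one at $i_{k-1}$ is negative. So $x_k=\Delta_{g_ki_k}$ is positive, and
\[
x_ka_{g_ki_k}\gtrsim(a_{g_ki_k})^2-(a_{g_ki_k}')^2\gtrsim x_{k-1}\big(a_{g_ki_{k-1}}+a_{g_ki_{k-1}}'\big).
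\]
Together with $a_{g_ki_{k-1}}'\ge|\Delta_{g_ki_{k-1}}|\gtrsim x_{k-1}$, this gives
\begin{align}\label{eq:step}
x_k\gtrsim x_{k-1}^2,\qquad x_kb_{i_k}\gtrsim x_{k-1}b_{i_{k-1}},\qquad b_{i_k}'\lesssim t_{g_k}'\lesssim b_{i_{k-1}}'/x_{k-1}.
\end{align}
If $i_k$ is heavy, its tail is $g_k$ and we continue. By Step 1, we reach a first $n$ such that $i_n$ is not heavy, so $x_n\lesssim\delta$. Since $x_k\gtrsim x^{2^k}\gg\delta$ for $k\le d$, we have $n\ge d+1$. Write $g=g_n$. By (\ref{eq:step}), $t_g\gtrsim b_{i_n}\gtrsim x_kb_{i_k}/\delta$ for $0\le k<n$. Also $\pi_{i_k}\ge\pi_{i_0}=1$. Hence
\begin{align}\label{eq:forward}
t_g\gg b_{i_k}\ge b_{i_k}',\qquad t_g\gg x^{1-2^d},\qquad b_{i_k}'\lesssim x^{1-2^k}\qquad(0\le k<n).
\end{align}
Exchanging $\beta$ and $\beta'$ reverses the orientation. The same construction then gives groups $h_1,\dots,h_{n'}=h$ with $n'\ge d+1$, and heavy features $j_0=i_0,j_1,\dots,j_{n'-1}$, such that
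\begin{align}\label{eq:backward}
t_h'\gg b_{j_k}'\ge b_{j_k},\qquad t_h'\gg x^{1-2^d},\qquad b_{j_k}\lesssim x^{1-2^k}\qquad(0\le k<n').
\end{align}
Thus $P=(h_{n'},\dots,h_1,g_1,\dots,g_n)$ is a directed simple path from $h$ to $g$ with at least $2d+2$ vertices.

Call $g$ \emph{dominant} if $t_g\gg b_f$ for every edge $f$ of $P$, and call $h$ dominant if $t_h'\gg b_f'$ for every such edge. By (\ref{eq:forward}) and (\ref{eq:backward}), $g$ is dominant if $t_g\ge t_h'$, and $h$ is dominant otherwise. If $n=n'=d+1$, the same inequalities show that both are dominant.

\textbf{Step 3: extending a dominant end.} Suppose that $g$ is dominant. Let $v\ne g$ be a vertex of $P$, and let $f$ be its outgoing edge on $P$. Since $\pi_v<\pi_f<\pi_g$, (\ref{eq:potential}) gives $\delta\ll\Delta_{vf}\lesssim(b_f/t_v)\sigma(v,g)$. In particular $\delta\ll\sigma(h,g)$, and by dominance
\begin{align}\label{eq:onpath}
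\delta t_v/t_g\ll\sigma(v,g)\le\sigma(h,g).
\end{align}
Let $e\in g$ maximize $b_e$, so that $b_e\asymp t_g$. By the choice of $i_n$, all the differences $(a_{gi})^2-(a_{gi}')^2$ are at most $O(\delta)$. They add up to zero, so their absolute values are $O(\delta)$. As $a_{ge}\asymp1$, we get $|\Delta_{ge}|\lesssim\delta$.

Let $q$ be the other endpoint of $e$ in $H$. If $q$ is a group, then $|\Delta_{qe}|\lesssim\delta$ and $t_q\gtrsim b_e$. In this case (\ref{eq:potential}) yields
\begin{align}\label{eq:neighbor}
\sigma(q,g)\le\sigma(q,e)+\sigma(e,g)\lesssim\delta t_q/t_g.
\end{align}
Comparing (\ref{eq:onpath}) and (\ref{eq:neighbor}), we see that $q$ is not on $P$. By symmetry, if $h$ is dominant, it has a corresponding neighbor $q'$ that is not on $P$.

\textbf{Step 4: the contradiction.} At least one end is dominant. If $n+n'\ge2d+3$, Step 3 therefore gives a simple path with at least $2d+4$ vertices, which is impossible. So $n=n'=d+1$, and both ends are dominant. For the same reason $q=q'$, and every neighbor of $q$ lies on $P$.

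Now $q$ is adjacent to both $g$ and $h$, so it is a group, and each of its features belongs to a group on $P$. Hence $t_q\lesssim\max_{v\in P}t_v$. By (\ref{eq:onpath}), (\ref{eq:neighbor}) and $\delta\ll\sigma(h,g)$, we obtain $\sigma(q,g)\ll\sigma(h,g)$. By symmetry, $\sigma(q,h)\ll\sigma(h,g)$. This contradicts the triangle inequality.
\end{proof}

\subsection{Approximate Decompositions}\label{ssec:approx}

One might hope to restore stability by allowing $\|\bu_g\|\le1+\varepsilon$. We call such a map an \emph{$\varepsilon$-decomposition}. Here we measure its pieces $\ba_g$ in the norm $(\sum_g\|\ba_g\|^2)^{1/2}$, in which the decomposition of SGL has Lipschitz constant $1$ in every dimension.

\begin{proposition}\label{prop:approx}
Let $T\ge1$ be an integer and $\varepsilon=(15T)^{-2}$. There is a sum of two group Lasso penalties on $3\cdot2^T-2$ features, with groups of size three and equal weights, for which every $\varepsilon$-decomposition has Lipschitz constant at least $2^{(T-3)/2}$.
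\end{proposition}

\begin{proof}
The groups are the vertices of a left and a right complete binary tree with $T$ levels. Each has one upper and two lower features. The lower features of a nonleaf are the upper features of its children. A left leaf and its right copy share their lower features, which gives $2^T$ \emph{middle} features. The overlap graph is bipartite, so the groups form two families of disjoint sets.

Let $s=\sqrt\varepsilon$, and let all weights be $w=\sqrt{6+3s^2}$. Give each left group the piece $(2+s;1-s,1-s)$ and each right group the piece $(2-s;1+s,1+s)$. All these pieces have norm $w$. Their sum $\xi^+\in\cD$ equals $2\pm s$ on the upper features of the two roots, $2$ on the middle features, and $3$ elsewhere. Its mirror image $\xi^-$ satisfies $\|\xi^+-\xi^-\|=2^{3/2}s$.

Consider any splitting of $\xi^+$ whose pieces have squared norm at most $(1+\varepsilon)^2w^2\le6+30\varepsilon$. If a left piece is $(2+\mu;1-\tau_1,1-\tau_2)$, expanding the squares gives $(\tau_1+\tau_2)/2\ge\mu-7.5\varepsilon$. The children of this group have $\mu=\tau_1$ and $\mu=\tau_2$, and the root has $\mu=s$. So the mean of $\tau$ over the middle features is at least $s-7.5T\varepsilon=s/2$.

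Thus the left pieces have mean at most $1-s/2$ on the middle features. For $\xi^-$, the same argument on the right tree shows that this mean is at least $1+s/2$. The two splittings are therefore at distance at least $2^{T/2}s$.
\end{proof}

So the Lipschitz constant must in general grow at least exponentially in $\varepsilon^{-1/2}$.

\section{Conclusion}

The decomposition behind TLFre extends to every sum of Euclidean norms, with worst-case H\"older exponent exactly $2^{-\lfloor m/2\rfloor}$. The worst-case screening radius has exact order $\gamma^{2^{\lfloor m/2\rfloor}}$, and adding the fused penalty to SGL already attains it. Among overlapping groups, a Lipschitz decomposition exists precisely for the bridged families. For two group Lasso penalties, the longest path of overlaps determines the exponent.

The constants in our upper bounds depend on the regularizer, and we do not claim that the balanced decomposition is cheap to compute. Two questions remain open: a combinatorial formula for the exponent when features lie in three or more groups, and whether the rate in Proposition \ref{prop:approx} is sharp.

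\end{document}
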